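# Minimax transfer learning for high-dimensional additive regression depends on the smoothness of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning for sparse additive regression when the covariates satisfy a compatibility condition but no mixing condition. The components have smoothness $\beta$, and the bivariate densities have smoothness $\gamma$. We show that the transfer rate of Moon (2025) remains attainable if and only if $\gamma\ge(\beta-1)/2$. Below this threshold it can fail by a polynomial factor, even when the design is known and there is no covariate shift. The reason is that many small smooth components can add up to a function with far more degrees of freedom than the sparsity of the contrast suggests. We prove a lower bound with new exponents and match it with a two-stage principal component estimator. The bounds agree up to constants for bounded bivariate densities, and up to a factor $(\log n)^{1/(3+4\gamma)}$ in general.

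## 1 Introduction

Transfer learning is useful when the difference between two regression functions is easier to estimate than either function. In linear regression this is commonly expressed by an $\ell_1$ bound on the contrast (Li et al., 2022; Tian and Feng, 2023; He et al., 2024). Moon (2025) carried the idea to additive models. There, the target and auxiliary regression functions $f_0=\sum_jf_{0,j}$ and $f_1=\sum_jf_{1,j}$ have Hölder components of order $\beta$ and satisfy $\sum_j\|f_{0,j}-f_{1,j}\|\le\eta$.

Let $s$ be the sparsity, let $n$ and $N$ be the target and auxiliary sample sizes, and put $r_n=n^{-\beta/(2\beta+1)}$. When the cost of variable selection is negligible, Moon's lower bound (Theorem 5 there) reads
$$
sr_N^2+\bigl(sr_n^2\wedge\eta r_n\wedge\eta^2\bigr).\tag{1.1}
$$
For $\beta=2$, Corollary 2 of that paper attains this rate up to logarithms. It assumes bivariate densities with Lipschitz gradients, and a mixing condition under which the dependence between $X_j$ and $X_l$ decays geometrically in $|j-l|$. At the optimal bandwidth and for moderate $\log d$, its conditions also force $s$ to be bounded.

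Mixing excludes covariates with a common factor, such as those in Moon's simulations. One might expect both design conditions to be removable, since neither is needed for the target-only rate $sr_n^2$ (Tan and Zhang, 2019). We show that they cannot both be removed. Without mixing, the bracket in (1.1) becomes
$$
\Psi=sr_n^2\wedge\eta\sqrt{\frac{k_*}{n}}\wedge\eta^2,\qquad
k_*=n^{\frac1{2\beta+1}}\vee\Bigl\{(s/\eta)^{\frac1\beta}\wedge(n\eta^2)^{\frac1{3+4\gamma}}\Bigr\},\tag{1.2}
$$
where $\gamma$ is the smoothness of the bivariate densities. The rate (1.1) corresponds to $k_*=n^{1/(2\beta+1)}$.

Our contributions are the following. First, we prove the lower bound $sr_N^2+\Psi$, up to a small power of $\log n$ in one regime. The hard design is known to the statistician and is shared by both populations. It has uniform marginals and a joint density bounded away from zero. When the last term in $k_*$ is active, $\Psi$ does not depend on $\beta$ at all:

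| Bivariate densities | Components | Term in (1.1) | $\Psi$ |
|---|---|---|---|
| bounded | $\beta=2$ | $\eta n^{-2/5}$ | $\eta^{4/3}n^{-1/3}$ |
| Lipschitz, Moon's (P2) | any $\beta>3$ | $\eta r_n$ | $\eta^{8/7}n^{-3/7}$ |
| Lipschitz gradient, Moon's (P2′) | any $\beta>5$ | $\eta r_n$ | $\eta^{12/11}n^{-5/11}$ |

Second, we attain $sr_N^2+\Psi$ without logarithmic loss, for unknown designs, sub-Weibull errors and polynomially growing sparsity. For $\beta=2$, half a derivative of the bivariate densities is therefore necessary and sufficient for (1.1).

Apart from Moon (2025), the closest work is Tan and Zhang (2019), who bound the sums of the $L^2$ norms and of the smoothness norms separately. Suitably tuned, their slow-rate oracle inequality gives the branch $k_*=(s/\eta)^{1/\beta}$ as an in-sample upper bound. Our results show when that branch is sharp and when it can be improved. The lower bounds of Raskutti et al. (2012) and Yuan and Zhou (2016) concern nearly orthogonal components and do not involve $\gamma$. Density smoothness does enter the rates of Ferrere et al. (2026), but for a different reason: their function class is defined through the marginal densities, and the effect disappears when these are known.

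Section 2 gives the estimator and its error bound. Section 3 gives the construction and the lower bound. All proofs are in the supplementary materials.

*Notations.* We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $\|\cdot\|_n$ for its empirical version, and $\|\cdot\|_2$ for the Lebesgue $L^2$ or Euclidean norm. For $x\in\mathbb R^K$, let $|x|_{\rm av}=K^{-1/2}\|x\|_2$. The least power of two that is at least $x$ is $\lceil x\rceil_2$. Put $k_0=n^{1/(2\beta+1)}$.

For $\gamma>0$, the norm $\|g\|_{C^\gamma}$ is the maximum of the sup norms of the derivatives of order less than $\gamma$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of order $\lceil\gamma\rceil-1$. The $C^0$ norm is the sup norm. The constants $c,C$ do not depend on $n,N,d,s,\eta$.

## 2 Transfer Learning without Mixing

We observe $n$ i.i.d. target pairs with $X\sim P$ and $Y=f_0(X)+\varepsilon$. Independently, we observe $N\ge n$ i.i.d. auxiliary pairs with $X\sim P_1$ and $Y=f_1(X)+\varepsilon$. The covariates take values in $[0,1]^d$, $d\ge2$.

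We work in Moon's *homogeneous regime*, where $P$ and $P_1$ have the same bivariate marginals. They then induce the same norm on additive functions.

### 2.1 Assumptions

Fix $\beta>1/2$, $\gamma\ge0$, $C_p>1$ and $L,\alpha,C_\varepsilon>0$. Let $1\le s\le d$ and $0<\eta\le1$.

- **(P1)** The univariate densities satisfy $C_p^{-1}\le p_j\le C_p$.
- **(P2-$\gamma$)** The bivariate densities satisfy $\|p_{jl}\|_{C^\gamma}\le C_p$ for $j\ne l$.
- **(P3)** If $\mathbb E g_j(X_j)=0$ for all $j$, then $\|\sum_jg_j\|_P^2\ge C_p^{-1}\sum_j\|g_j\|_P^2$.
- **(F)** Each of $f_0,f_1$ has at most $s$ nonzero components. These are centered under $P$ and have $C^\beta$ norm at most $L$. The contrasts $\delta_j=f_{0,j}-f_{1,j}$ satisfy $\sum_j\|\delta_j\|_P\le\eta$.
- **(R-$\alpha$)** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E\{\exp(|\varepsilon/C_\varepsilon|^\alpha)\mid X\}\le2$.

Condition (P3) is the compatibility condition. Moon's mixing condition implies both (P3) and the reverse inequality, with another constant. We do not assume the reverse inequality.

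### 2.2 Estimation

Fix an integer $D>\beta\vee\gamma$. For a power of two $q$, let $V_q$ be the space of piecewise polynomials of degree less than $D$ on $q$ equal subintervals of $[0,1]$. Let $\Pi_q$ be the Lebesgue projection onto $V_q$. For $J\subset[d]$, put
$$
\mathscr H_J(q)=\Bigl\{\sum_{j\in J}g_j(x_j):g_j\in V_q\Bigr\}.
$$

Our basic estimator has parameters $(m,k,k_1,\bar k)$. Here $m\le d$ is a positive integer, $k\le\bar k$ are powers of two, and $k_1\ge k$.

Join orthonormal bases of $V_{2q}\ominus V_q$, for $q=k,2k,\dots,\bar k/2$, into a system $(\phi_i)$. Give a function of level $q$ the weight $\omega_i=1\vee(q/k_1)^{\beta'}$, where $\beta'=(2\beta+1)/4\in(1/2,\beta)$. Define
$$
\Phi_J(x)=\bigl(\phi_i(x_j)/\omega_i\bigr)_{i,\,j\in J},\qquad
\|g\|_*^2=\sum_i\omega_i^2\Bigl(\int g\phi_i\Bigr)^2,\qquad
R=\lceil mk_1\wedge m^2k^{-2\gamma}\rceil .
$$
Let $\widehat G_J$ be the sample average of $\Phi_J\Phi_J^\top$. Let $\widehat E_J$ be spanned by $\mathscr H_J(k)$ and the functions $\mathbf c^\top\Phi_J$, where $\mathbf c$ runs over the $R$ leading eigenvectors of $\widehat G_J$ (all of them, if there are fewer). The estimator ${\rm PC}(m,k,k_1,\bar k)$ is the least squares fit over $\bigcup_{|J|=m}\widehat E_J$.

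The transfer estimator $\widehat f$ is built in three steps.

*Step 1: Fitting the auxiliary sample.* Put $k=\lceil N^{1/(2\beta+1)}\rceil_2$. Apply ${\rm PC}(s,k,k,\lceil ks^{1/(2\beta)}\rceil_2)$ to the auxiliary sample to obtain $\widehat f_1$.

*Step 2: Extreme contrasts.* If $\eta\le r_n$, return $\widehat f_1$. Otherwise, if $\eta\ge sr_n$, return the result of Step 1 applied to the target sample, with $n$ in place of $N$.

*Step 3: Correcting the auxiliary fit.* If $r_n<\eta<sr_n$, put
$$
M=\eta\sqrt{n/k_*},\qquad m=\lceil9M\rceil\wedge d,\qquad k=\lceil k_*\rceil_2,\qquad k_1=k\vee(s/\eta)^{1/\beta}.
$$
Let $\bar k\ge k$ be the least power of two with
$$
\bar k^{-\gamma}(\eta\wedge s\bar k^{-\beta})^2\le\eta^2/M.\tag{2.1}
$$
Apply ${\rm PC}(m,k,k_1,\bar k)$ to the target pairs $(X,Y-\widehat f_1(X))$, and add the result to $\widehat f_1$.

### 2.3 Error bound

Fix $0<\kappa<\beta/2$, and choose $\epsilon_0>0$ with
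$$
1-2\epsilon_0>\max\Bigl\{\frac34,\ \frac{2\beta}{2\beta+1},\ \frac12+\frac1{2\beta+1},\ \frac12+\frac\kappa\beta\Bigr\}.\tag{2.2}
$$

**Proposition 1.** *Assume (P1), (P2-$\gamma$), (P3) and (R-$\alpha$) for a sample of size $n$ with an arbitrary regression function $g^*\in L^2(P)$. Suppose that $\log d\le n^{\epsilon_0}$, $k\ge n^{1/(2\beta+1)}$ and $m\bar k\le n^{1-2\epsilon_0}$. Fix $\xi\in(0,1)$ and $g=\sum_jg_j\in\mathscr H_{J_0}(\bar k)$ with $|J_0|=m$. For $n\ge n_\xi$, the estimator $\widehat g={\rm PC}(m,k,k_1,\bar k)$ satisfies*
$$
\|\widehat g-g^*\|_P^2\le C_\xi\Bigl(\|g-g^*\|_P^2+\sum_j\|g_j\|_*^2+\frac{mk+R}{n}\Bigr)
$$
*with probability at least $1-\xi$.*

**Theorem 1.** *Assume the conditions of Section 2.1, $\log d\le n^{\epsilon_0}$ and $sr_N\le1$. Assume also that $\gamma\ge1$ or $s\le n^\kappa$. Then, for every $\xi\in(0,1)$ and $n\ge n_\xi$,*
$$
\|\widehat f-f_0\|_P^2\le C_\xi\,(sr_N^2+\Psi)
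$$
*with probability at least $1-\xi$. The constants are uniform over the model.*

**Remark 1.** The case $\gamma\ge1$ covers Moon's density conditions and allows $s\gg n$. For smaller $\gamma$, the choice $\kappa=\beta/(2\beta+1)$ already covers the range $sr_n\ll1$ assumed in Moon's minimax theorems. For $\beta=2$ any $\kappa<1$ is allowed. We make no upper-bound claim for $\gamma<1$ and larger $s$. The estimator uses $s,\eta,\beta,\gamma$ and searches over subsets, so it is neither adaptive nor computationally efficient.

## 3 Minimax Lower Bound

Put $\rho=1$ if $\gamma=0$, and $\rho=\log n$ if $\gamma>0$.

### 3.1 A latent class design

Fix a smooth function $\psi$ supported in $[1/4,3/4]$, with $|\psi|\le1$, $\int\psi=0$ and $\nu:=\int\psi^2>0$. Fix a smooth $b\ge0$ supported in $[-1/4,5/4]$, equal to one on $[1/4,3/4]$, whose integer translates sum to one. For $a\in\mathbb Z_k=\{0,\dots,k-1\}$ and $x\in[0,1]$, put
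$$
\psi_a(x)=\psi(kx-a),\qquad b_a(x)=\sum_{i\in\mathbb Z}b(kx-a-ki).
$$
Then $\sum_ab_a=1$, $\int b_a=1/k$ and $b_a\psi_{a'}=\mathbf 1\{a=a'\}\psi_a$. Choose $c_0\in(0,1]$ such that
$$
\Bigl\|A\sum_a\pm\psi_a\Bigr\|_{C^\beta}\le L\quad\text{for all signs, whenever }0\le A\le c_0k^{-\beta}.\tag{3.1}
$$

Let $k$ be an odd prime, $M$ an odd multiple of $k$, and $t\le d$. For $j\le t$ and $w\in[M]$, take shifts $\zeta_j(w)\in\mathbb Z_k$ and signs $\sigma_j(w)$. Draw a latent variable $(U,W,\tau)$ uniformly from $\mathbb Z_k\times[M]\times\{\pm1\}$. Given it, the covariates are independent. For $j\le t$, the covariate $X_j$ has density
$$
k\{b_a+\tau\sigma_j(W)\psi_a\},\qquad a=U+\zeta_j(W)\bmod k,\tag{3.2}
$$
and the remaining covariates are uniform. Thus the first $t$ covariates track a common circular factor $U$, with offsets that depend on the class $W$.

Call this law $Q$, and put $P=\theta Q+(1-\theta)\,{\rm Unif}[0,1]^d$.

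We draw the signs independently and uniformly. If $\gamma>0$, we also draw the shifts independently and uniformly. If $\gamma=0$, we let $\zeta_1,\dots,\zeta_t$ be distinct polynomials over $\mathbb Z_k$, of degree at most $\lceil\beta\rceil+1$ and without constant term, evaluated at $w\bmod k$. This use of polynomials is familiar from DeVore (2007).

**Proposition 2.** *There is a constant $\theta>0$ with the following property. If $k\le n$, $t\le k^{\lceil\beta\rceil+1}$ and $M\ge\rho k^{1+2\gamma}$, then $P$ has uniform marginals and, with probability at least $0.95$, satisfies (P1), (P2-$\gamma$) and (P3).*

We now encode $kM$ signs in one additive function, using majority votes as in classical random access codes (Ambainis et al., 2008). For $v\in\{\pm1\}^{\mathbb Z_k\times[M]}$, define
$$
z_{ja}={\rm sign}\sum_{w=1}^M\sigma_j(w)\,v(a-\zeta_j(w),w),\qquad
f_v(x)=\frac\eta t\sum_{j\le t}\sum_az_{ja}\psi_a(x_j).\tag{3.3}
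$$
Under $Q$, the function $f_v(X)$ is close to a constant multiple of $\eta M^{-1/2}\tau\,v(U,W)$. Taking $t$ large makes every component smooth without weakening this signal. Balancing the squared signal $\eta^2/M$ against $kM/n$, with $M\approx k^{1+2\gamma}$, gives the exponent $1/(3+4\gamma)$ in (1.2).

### 3.2 The lower bound and its consequences

Define $\underline k$ and $\underline\Psi$ as in (1.2), with $n\eta^2/\rho^2$ in place of $n\eta^2$ in $k_*$. Then
$$
\underline\Psi\le\Psi\le\rho^{1/(3+4\gamma)}\,\underline\Psi .
$$

**Theorem 2.** *Let the errors be standard normal and independent of the covariates. There is $c>0$ with the following property. For all large $n$, all $N\ge n$, $1\le s\le d$ and $0<\eta\le1$, there is a design $P=P_1$ satisfying (P1), (P2-$\gamma$) and (P3) for which*
$$
\inf_{\widetilde f}\ \sup_{(f_0,f_1)\text{ satisfying (F)}}\ \mathbb P\Bigl(\|\widetilde f-f_0\|_P^2\ge c\,(sr_N^2+\underline\Psi)\Bigr)\ge\frac12 .
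$$
*The infimum is over all estimators, including those that know $P$.*

**Corollary 1.** *Let the errors be standard normal.*

*(i) If $\gamma\ge(\beta-1)/2$, then (1.1) is the minimax rate under the conditions of Theorem 1.*

*(ii) If $\gamma<(\beta-1)/2$, then no estimator attains (1.1) along any sequence with*
$$
\rho\,n^{-\frac{\beta-1-2\gamma}{2\beta+1}}\ll\eta\ll sr_n\qquad\text{and}\qquad sr_N^2\le\eta r_n .
$$
*The loss is polynomial in $n$ if both separations are polynomial.*

**Remark 2.** Part (ii) applies within Moon's range $sr_n\ll1$, but it does not contradict that paper. In our construction $\|f_v\|_P^2$ is of order $\eta^2/M$, while the squared component norms sum to $\nu\eta^2/t$. The reverse of (P3), and hence mixing, fails when $t\gg M$. The bound $\underline\Psi$ is proved with $f_1=0$, so it holds even if $f_1$ is known. Taking identical sources extends Theorem 2 to any number of auxiliary samples of total size $N$.

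**Remark 3.** For $\gamma=0$ the two theorems match up to constants. For $\gamma>0$ we do not know whether the factor $(\log n)^{1/(3+4\gamma)}$ can be removed.

## Supplementary materials

### S.1 Technical Proofs for Section 2

Taylor's theorem on each subinterval gives $\|g-\Pi_qg\|_2\le C\|g\|_{C^\beta}q^{-\beta}$. Since $\beta'<\beta$, summing over the levels above $k_1$ shows that
$$
\|g\|_*\le\|g-\Pi_kg\|_2+Ck_1^{-\beta}\qquad\text{if }\|g\|_{C^\beta}\le2L.\tag{S.1}
$$
Similarly, for $j\ne l$, put $p^{(q)}_{jl}=p_{jl}-(\Pi_q\otimes I)p_{jl}$. Then
$$
\|p^{(q)}_{jl}\|_2\le Cq^{-\gamma},\qquad
\mathbb E\,e(X_j)e'(X_l)=\iint e(x)e'(y)\,p_{jl}^{(q)}(x,y)\,dx\,dy\quad\text{if }e\perp V_q.\tag{S.2}
$$

#### S.1.1 Proof of Proposition 1

*Eigenvalues.* Let $|J|=m$ and $G_J=\mathbb E\,\Phi_J\Phi_J^\top$. Level $q$ contains $Dq$ functions and $2\beta'>1$, so ${\rm tr}\,G_J\le Cmk_1$.

The block diagonal part of $G_J$ has operator norm at most $C_p$. By (S.2) and Bessel's inequality, the remaining part has squared Frobenius norm at most $Cm^2k^{-2\gamma}$. The trace bound and Weyl's inequality therefore give
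$$
\lambda_{R+1}(G_J)\le\frac{Cmk_1}{R}\wedge\Bigl(C_p+\frac{Cmk^{-\gamma}}{\sqrt R}\Bigr)\le C,\tag{S.3}
$$
where the eigenvalues are in decreasing order and padded with zeros.

*Norm equivalence.* Products of Walsh functions of the interval index and Legendre polynomials in the local coordinate form an orthonormal basis of $V_{\bar k}$. This basis contains the constant function and is bounded by $\sqrt{2D}$.

Take $h\in\mathscr H_J(\bar k)$ with $|J|\le2m$ and $\|h\|_P=1$. Write $h=h_0+\sum_{j\in J}h_j$, with $h_0$ constant and $\int h_j=0$. By (P1) and (P3),
$$
\sum_j\|h_j\|_2^2\le C_p\sum_j{\rm Var}\,h_j(X_j)\le C_p^2 .
$$
Taking expectations then gives $|h_0|\le C\sqrt m$. Hence the coefficient vector of $h$ has $\ell_1$ norm at most $C\sqrt{m\bar k}$.

The full dictionary has at most $dD\bar k$ elements. Since $m\bar k\le n^{1-2\epsilon_0}$ and $\log d\le n^{\epsilon_0}$, Lemma S.1 applies for large $n$. With probability tending to one,
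$$
\tfrac12\|h\|_P^2\le\|h\|_n^2\le2\|h\|_P^2\qquad\text{for all }h\in\mathscr H_J(\bar k),\ |J|\le2m.\tag{S.4}
$$

*Noise.* Condition on the covariates, which determine the spaces $\widehat E_J$. Let $H_J$ be the orthogonal projection in $\mathbb R^n$ onto the evaluations of $\widehat E_J+\widehat E_{J_0}$. Its rank is at most $2(Dmk+R)$, so $\mathbb E\|H_J\varepsilon\|_2^2\le C(mk+R)$.

Put $B=C_\varepsilon(2\log n)^{1/\alpha}$ and $\varepsilon_i'=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le B\}$. Then $\mathbb P(\varepsilon'\ne\varepsilon)\le2/n$. By Markov's inequality, the median of $\|H_J\varepsilon'\|_2$ is at most $C\sqrt{mk+R}$.

Apply Lemma S.2 with deviation $\sqrt{mk}$, and take a union bound over $J$. Outside an event of probability $2/n+4d^me^{-mk/(16B^2)}=o(1)$,
$$
Z:=n^{-1/2}\max_J\|H_J\varepsilon\|_2\le C\sqrt{(mk+R)/n}.\tag{S.5}
$$

*Conclusion.* Write $g=\sum_j\Pi_kg_j+\mathbf c^\top\Phi_{J_0}$, where $\|\mathbf c\|_2^2=\sum_j\|g_j\|_*^2$. Obtain $g'\in\widehat E_{J_0}$ by projecting $\mathbf c$ onto the $R$ leading eigenvectors. On the event (S.4) we have $\widehat G_{J_0}\preceq2G_{J_0}$, so (S.3) gives $\|g-g'\|_n\le C\|\mathbf c\|_2$.

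The least squares property gives
$$
\|\widehat g-g'\|_n^2\le2\langle\varepsilon+g^*-g',\widehat g-g'\rangle_n ,
$$
and hence $\|\widehat g-g'\|_n\le2Z+2\|g^*-g'\|_n$. Applying (S.4) to $\widehat g-g$, we obtain
$$
\|\widehat g-g\|_P\le C\bigl(Z+\|\mathbf c\|_2+\|g-g^*\|_n\bigr).
$$
Finally, Markov's inequality gives $\|g-g^*\|_n^2\le(2/\xi)\|g-g^*\|_P^2$ with probability at least $1-\xi/2$. Together with (S.5), this proves the proposition. ∎

#### S.1.2 Proof of Theorem 1

*First stage.* With the parameters of Step 1, the condition $sr_N\le1$ gives $m\bar k\le CN^{1/2+1/(2\beta+1)}$. So Proposition 1 applies with sample size $N$.

Take $g_j=\Pi_{\bar k}f_{1,j}$. Then $\|g-f_1\|_P^2\le Cs^2\bar k^{-2\beta}\le Csk^{-2\beta}$. By (S.1), $\sum_j\|g_j\|_*^2\le Csk^{-2\beta}$. Also $R\le sk$. With probability at least $1-\xi/2$, therefore,
$$
\|\widehat f_1-f_1\|_P^2\le C_\xi sr_N^2.\tag{S.6}
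$$

*Extreme contrasts.* If $\eta\le r_n$, then $\Psi=\eta^2$. The claim follows from (S.6) and $\|f_0-f_1\|_P\le\eta$. If $\eta\ge sr_n$, then $\Psi=sr_n^2$ and $sr_n\le1$, so the first-stage argument applies to the target sample.

From now on, let $r_n<\eta<sr_n$. Then $k_0\le k_*\le n\eta^2\wedge(s/\eta)^{1/\beta}$. It follows that
$$
1\le M\le\eta/r_n,\qquad k_*^{-\beta}\le\eta/M,\qquad \Psi=\eta^2/M=Mk_*/n.\tag{S.7}
$$
For the last assertion we used $\eta\sqrt{k_*/n}\le sk_*^{1/2-\beta}n^{-1/2}\le sr_n^2$.

*Size conditions.* Since $k_*\le\sqrt n$, we have $Mk\le2n^{3/4}$. If $\gamma\ge1$, then (2.1) gives $\bar k\le2(k\vee M)$, and $M^2\le n^{2\beta/(2\beta+1)}$. If $s\le n^\kappa$, we use instead $\bar k\le2\{k\vee(s\sqrt M/\eta)^{1/\beta}\}$ and
$$
M(s\sqrt M/\eta)^{1/\beta}\le\eta^{1-1/(2\beta)}n^{1/2}s^{1/\beta}\le n^{1/2+\kappa/\beta}.
$$
In both cases (2.2) gives $m\bar k\le n^{1-2\epsilon_0}$ for large $n$.

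Next, we show that $R\le CMk_*$. If $k_*\ge(s/\eta)^{1/\beta}$, then $k_1=k$ and $R\le mk$. Otherwise $k_*^{3+4\gamma}\ge n\eta^2$. This says that $M\le k_*^{1+2\gamma}$, so $m^2k^{-2\gamma}\le CMk_*$. In either case $(mk+R)/n\le C\Psi$.

*Truncation.* Put $h_j=\Pi_{\bar k}\delta_j$ and $e_j=\delta_j-h_j$. At most $2s$ of the $e_j$ are nonzero, and $\|e_j\|_2\le C(\|\delta_j\|_P\wedge\bar k^{-\beta})$. By (S.2), (2.1) and (S.7),
$$
\begin{aligned}
\Bigl\|\sum_je_j\Bigr\|_P^2
&\le C\sum_j\|e_j\|_2^2+C\bar k^{-\gamma}\Bigl(\sum_j\|e_j\|_2\Bigr)^2\\
&\le C\eta\bar k^{-\beta}+C\bar k^{-\gamma}(\eta\wedge s\bar k^{-\beta})^2\le C\Psi .
\end{aligned}
$$

*Sparsification.* We use Maurey's sampling argument (Pisier, 1981). For $j$ with $\delta_j\ne0$, put
$$
u_j=\|\delta_j\|_P+k_1^{-\beta},\qquad \pi_j=1\wedge(Mu_j/\eta).
$$
Then $\sum_ju_j\le3\eta$ and $\|h_j\|_P\le Cu_j$. Let $I_j$ be independent Bernoulli$(\pi_j)$ variables, and put $g_j=I_jh_j/\pi_j$. We have $\mathbb E\sum_jI_j\le3M$ and
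$$
\mathbb E\Bigl\|\sum_j(g_j-h_j)\Bigr\|_P^2=\sum_j(\pi_j^{-1}-1)\|h_j\|_P^2\le C\eta^2/M .
$$
By Markov's inequality, some realization has at most $9M$ nonzero $g_j$ and satisfies $\|\sum_j(g_j-h_j)\|_P^2\le C\Psi$. Fix this realization and put $g=\sum_jg_j$.

By (S.1), $\|h_j\|_*\le C(u_j\wedge k^{-\beta})$. Use the first bound when $\pi_j<1$ and the second when $\pi_j=1$. This gives $\|g_j\|_*\le C\eta/M$, and hence $\sum_j\|g_j\|_*^2\le C\Psi$.

*Conclusion.* Condition on the auxiliary sample. The regression function in Step 3 is $g^*=\sum_j\delta_j+(f_1-\widehat f_1)$. On the event (S.6), we have $\|g-g^*\|_P^2\le C_\xi(\Psi+sr_N^2)$. Since $\widehat f-f_0=\widehat g-g^*$, Proposition 1 with $\xi/2$ completes the proof. ∎

### S.2 Technical Proofs for Section 3

#### S.2.1 Proof of Proposition 2

Averaging (3.2) over $U$ and $\tau$ gives $\sum_ab_a=1$, so the marginals are uniform. The density of $P$ is at least $1-\theta$. Hence (P3) holds when $1-\theta\ge C_p^{-1}$.

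A pair of covariates with an index above $t$ has bivariate density one. For distinct $j,l\le t$ and $a\in\mathbb Z_k$, put
$$
T_{jl}(a)=\sum_w\mathbf 1\{\zeta_j(w)-\zeta_l(w)=a\}-\frac Mk,\qquad
T'_{jl}(a)=\sum_w\sigma_j(w)\sigma_l(w)\mathbf 1\{\zeta_j(w)-\zeta_l(w)=a\}.
$$
Averaging the product of two densities (3.2) over the latent variable gives
$$
p_{jl}(x,y)=1+\frac{\theta k}{M}\sum_{a,a'}\Bigl\{T_{jl}(a-a')\,b_a(x)b_{a'}(y)+T'_{jl}(a-a')\,\psi_a(x)\psi_{a'}(y)\Bigr\}.
$$
Only boundedly many terms are nonzero at any point, and each is smooth at scale $1/k$. Therefore
$$
\|p_{jl}-1\|_{C^\gamma}\le C\theta\,\frac{k^{1+\gamma}}{M}\max_a\bigl(|T_{jl}(a)|\vee|T'_{jl}(a)|\bigr).\tag{S.8}
$$
It suffices to bound all these maxima by $C'Mk^{-1-\gamma}$ and then take $\theta$ small.

If $\gamma=0$, the polynomial $\zeta_j-\zeta_l-a$ is nonconstant and has at most $\lceil\beta\rceil+1$ roots. Each residue occurs $M/k$ times in $[M]$, so the bound holds for all signs.

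If $\gamma>0$, each of $T_{jl}(a)$ and $T'_{jl}(a)$ is a sum of $M$ independent centered variables. These are bounded by one and have variance at most $1/k$. Since $M\ge k^{1+2\gamma}\log n$, Bernstein's inequality bounds each failure probability by $2n^{-cC'}$, for $C'\ge1$. There are at most $2t^2k\le2n^{2\lceil\beta\rceil+3}$ such sums. A union bound with $C'$ large completes the proof. ∎

#### S.2.2 Proof of Theorem 2

It suffices to prove the bounds $csr_N^2$ and $c\underline\Psi$ separately, and then to use the design belonging to the larger one.

We use one information bound throughout. Suppose that $n'$ observations have regression function $f_v$ and the others do not depend on $v$. Comparing with the law under the zero function shows that the mutual information between $v$ and the data is at most $(n'/2)\,\mathbb E\|f_v\|_P^2$.

*The classical terms.* Let $P$ be uniform and $k=\lceil n'^{1/(2\beta+1)}\rceil$. For $v$ uniform on $\{\pm1\}^{t\times k}$, put
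$$
f_v=A\sum_{j\le t}\sum_av_{ja}\psi_a(x_j),\qquad A\le c_1r_{n'}.
$$
For a small constant $c_1\le1/5$, condition (3.1) holds and the information is at most $tk/100$. Projecting $\widetilde f$ onto the span of the $\psi_a(x_j)$ gives a vector $\widetilde v$ with
$$
\|\widetilde f-f_v\|_P^2\ge\nu tA^2\,|\widetilde v-v|_{\rm av}^2 .
$$
By Lemma S.3, the loss is at least $\nu tA^2/4$ with probability at least $4/5$.

Taking $f_0=f_1=f_v$, $n'=n+N$, $t=s$ and $A=c_1r_{n'}$ gives the bound $csr_N^2$.

Next take $f_0=f_v$, $f_1=0$, $n'=n$, $t=s\wedge\lceil\eta/r_n\rceil$ and $A=c_1(r_n\wedge\eta)$. Then $tA\le\eta$, so (F) holds. This gives the bound $c(sr_n^2\wedge\eta r_n\wedge\eta^2)$, which proves the theorem when $\underline k\le C_1k_0$, for any fixed $C_1$.

*Choice of parameters.* Now suppose that $\underline k>C_1k_0$, with $C_1$ large. By Bertrand's postulate there is an odd prime $k$ between $c_0^{1/\beta}\underline k/2$ and $c_0^{1/\beta}\underline k$. The definition of $\underline k$ gives
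$$
\eta k^\beta/c_0\le s,\qquad \eta\sqrt{n/k}\ge\rho k^{1+2\gamma}\ge k .
$$
Put $t=\lceil\eta k^\beta/c_0\rceil\le s$. Choose an odd multiple $M$ of $k$ with
$$
13\,\eta\sqrt{n/k}\le M\le15\,\eta\sqrt{n/k}.\tag{S.9}
$$
For $C_1$ large, $t/M\ge(k/k_0)^{\beta+1/2}/15\ge960$. For $n$ large, the conditions of Proposition 2 hold.

Draw $(\zeta,\sigma)$ as in Section 3.1, and draw $v$ independently and uniformly. Take $f_1=0$ and $f_0=f_v$ from (3.3). The components are centered and their norms sum to $\sqrt\nu\,\eta\le\eta$. Moreover $\eta/t\le c_0k^{-\beta}$, so (3.1) applies. Thus (F) holds for every realization.

*The latent signal.* By (3.2),
$$
\mathbb E_Q\{f_v(X)\mid U,W,\tau\}=\nu\eta\,\tau\,\bar z(U,W),\qquad
\bar z(u,w)=\frac1t\sum_{j\le t}\sigma_j(w)\,z_{j,u+\zeta_j(w)}.\tag{S.10}
$$
The conditional variance is at most $\eta^2/t$.

Fix $v,\zeta,u,w$ and $j$. The variables
$$
e_{w'}=\sigma_j(w')\,v\bigl(u+\zeta_j(w)-\zeta_j(w'),\,w'\bigr),\qquad w'\in[M],
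$$
are independent uniform signs, and $e_w=\sigma_j(w)v(u,w)$. So the $j$th summand of $\bar z(u,w)$ equals $v(u,w)\,e_w\,{\rm sign}\sum_{w'}e_{w'}$. By exchangeability, its mean is $\mu\,v(u,w)$, where
$$
\mu=\frac1M\,\mathbb E\Bigl|\sum_{w'}e_{w'}\Bigr|\in\bigl[(3M)^{-1/2},\,M^{-1/2}\bigr].
$$
The two bounds on $\mu$ follow from the second and fourth moments of the sum. The summands are independent over $j$ and bounded by one. Hence
$$
\mathbb E|\bar z-\mu v|_{\rm av}^2\le1/t,\qquad \mathbb E|\bar z|_{\rm av}^2\le\mu^2+1/t.\tag{S.11}
$$

*Information.* Under the uniform law, $f_v$ has squared norm $\nu\eta^2/t$. Together with (S.10) and (S.11), this gives
$$
\mathbb E\|f_v\|_P^2\le\eta^2(\mu^2+2/t)\le3\eta^2/M .
$$
Since $v$ is independent of $(\zeta,\sigma)$, it follows from (S.9) that
$$
I(v;\zeta,\sigma,\text{data})\le\frac{3n\eta^2}{2M}\le\frac{3kM}{338}\le\frac{kM}{100}.
$$

*Separation.* Let $\widetilde f$ be any estimator, allowed to depend on $(\zeta,\sigma)$. We may assume that $\widetilde f\in L^2(P)$. Holding $\widetilde f$ fixed and integrating over a fresh draw from $Q$, define
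$$
\widetilde v(u,w)=\frac{\mathbb E_Q\{\tau\widetilde f(X)\mid U=u,W=w\}}{\nu\eta\mu}.
$$
By $P\ge\theta Q$, Jensen's inequality and (S.10),
$$
\|\widetilde f-f_v\|_P\ge\sqrt\theta\,\nu\eta\,|\mu\widetilde v-\bar z|_{\rm av}
\ge\sqrt\theta\,\nu\eta\bigl(\mu|\widetilde v-v|_{\rm av}-|\bar z-\mu v|_{\rm av}\bigr).
$$
We exclude three events:

- $|\widetilde v-v|_{\rm av}\le1/2$, which has probability at most $0.2$ by Lemma S.3;
- $|\bar z-\mu v|_{\rm av}>\mu/4$, which has probability at most $48M/t\le0.05$ by (S.11);
- the design violates the assumptions, which has probability at most $0.05$ by Proposition 2.

So, with probability at least $0.7$, the design is admissible and
$$
\|\widetilde f-f_v\|_P^2\ge\frac{\theta\nu^2\eta^2}{48M}\ge c\,\eta\sqrt{\underline k/n}\ge c\,\underline\Psi .
$$

There are finitely many pairs $(\zeta,\sigma)$. Suppose that each admissible pair had an estimator whose worst-case probability of this loss were below $1/2$. Combining these estimators into one would contradict the probability $0.7$. Hence some fixed admissible design satisfies the theorem. ∎

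#### S.2.3 Proof of Corollary 1

If $\gamma\ge(\beta-1)/2$, then $3+4\gamma\ge2\beta+1$. Since $\eta\le1$, we get $\underline k=k_*=k_0$, and (i) follows from the two theorems.

In (ii), the two separations say that $(n\eta^2/\rho^2)^{1/(3+4\gamma)}\gg k_0$ and $(s/\eta)^{1/\beta}\gg k_0$. They also imply $r_n\ll\eta\ll sr_n$. Each of the three terms of $\underline\Psi$ is then of larger order than $\eta r_n$, polynomially so if the separations are polynomial. The rate (1.1) is at most $2\eta r_n$. ∎

### S.3 Technical lemmas

**Lemma S.1** (Brugiapaglia et al., 2021, Theorem 1.1). *There are universal constants $c_2,C_2,C_3>0$ with the following property. Let $Z_1,\dots,Z_n$ be i.i.d. vectors in $\mathbb R^p$ with coordinates bounded by $K$. Let $T$ be a subset of the $\ell_1$ ball of radius $\sqrt S$, and let $0<\delta<c_2$. Suppose that*
$$
n\ge C_2K^2\delta^{-2}S\log(ep)\log^2(SK^2/\delta).
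$$
*Then, with probability at least $1-2\exp\{-\delta^2n/(SK^2)\}$,*
$$
\sup_{x\in T}\Bigl|\frac1n\sum_i\langle x,Z_i\rangle^2-\mathbb E\langle x,Z_1\rangle^2\Bigr|\le C_3\delta\Bigl(1+\sup_{x\in T}\mathbb E\langle x,Z_1\rangle^2\Bigr).
$$

**Lemma S.2** (Talagrand's inequality; Ledoux, 2001, Corollary 4.10). *Let $Z$ have independent coordinates in $[-B,B]$, and let $F$ be convex and 1-Lipschitz. Then $F(Z)$ exceeds its median by more than $u$ with probability at most $4e^{-u^2/(16B^2)}$.*

The last lemma is a standard form of Fano's inequality (compare Duchi and Wainwright, 2013).

**Lemma S.3.** *Let $v$ be uniform on $\{\pm1\}^K$ with $K\ge64$, and suppose that $I(v;Z)\le K/100$. Then every $\widetilde v(Z)\in\mathbb R^K$ satisfies $\mathbb P(|\widetilde v-v|_{\rm av}\le1/2)\le1/5$.*

*Proof.* On this event, the signs of $\widetilde v$ and $v$ differ in at most $K/4$ places. If $v$ and $Z$ were independent, this would have probability at most $e^{-K/8}$, by Hoeffding's inequality. The data processing inequality therefore bounds its actual probability by $8\{I(v;Z)+\log2\}/K\le1/5$. ∎
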